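\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\LL}{{\mathbb L}}
\newcommand{\M}{{\mathfrak M}}
\newcommand{\e}{\varepsilon}

\begin{document}

\begin{center}
\Large\bf
Threshold Strategies under a Deadline for Diffusions with Bounded Drift:
Cube-Root Loss and Free-Boundary Problem
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider discounted optimal stopping on a finite horizon $T$ for a one-dimensional diffusion with unit diffusion coefficient and bounded continuous drift; geometric Brownian motion in logarithmic scale is a special case. Payoffs are continuous, nonnegative and nondecreasing. For every such process and every positive discount rate, the worst-case ratio of the optimal value to the value of the best threshold strategy has exact order $T^{1/3}$ as $T\to\infty$. The lower bound holds even for time-dependent thresholds, and for payoffs (depending on $T$) whose perpetual problem is solved exactly by a threshold. More generally, for strategies with $k$ moving barriers the worst-case ratio has order $1+\min\{n/k,(T/k)^{1/3}\}$, where $n$ bounds the number of locally optimal thresholds in the perpetual problem. For smooth payoffs these thresholds solve the stationary free-boundary problem.
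\end{abstract}

{\bf 1. Introduction.} \quad Let $X_t,\ t\ge0$, be the diffusion on the real line defined by
\begin{equation}\label{sde}
dX_t=a(X_t)\,dt+dW_t,\qquad X_0=x,
\end{equation}
where $W_t$ is a Wiener process, $a$ is continuous and $|a|\le K$. Its generator is $\LL f=af'+\frac12f''$. A process $dY_t=\alpha(Y_t)dt+\sigma(Y_t)dW_t$ with positive $\sigma\in C^1$ is reduced to (\ref{sde}) by the substitution $x=\int dy/\sigma(y)$, provided that this substitution maps the state space onto $\R$ and $\alpha/\sigma-\sigma'/2$ is continuous and bounded. Arithmetic and geometric Brownian motions are examples.

Fix a discount rate $\rho>0$. Throughout, a \emph{payoff} is a continuous nondecreasing function $g:\R\to[0,\infty[$. The \emph{perpetual problem} is
\begin{equation}\label{perp}
\E^x g(X_\tau)e^{-\rho\tau}\to\sup_\tau ,
\end{equation}
where $\tau$ runs over all stopping times of $X$ and nothing is paid if $\tau=\infty$. We are interested in the same problem with a deadline $T>0$. Since a shift preserves our assumptions, we start the process at $0$ and omit this superscript. Put $\tau_p=\inf\{t\ge0:X_t\ge p\}$ and
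$$
U_T=\sup_{\tau\le T}\E\, g(X_\tau)e^{-\rho\tau},\qquad
V_T=\sup_{p}\E\, g(X_{\tau_p\wedge T})e^{-\rho(\tau_p\wedge T)} .
$$
Thus $V_T$ is the value over threshold strategies. If the threshold is not reached, the payoff is collected at time $T$.

With a deadline it is natural to let the threshold move, and to allow several thresholds. We call a \emph{barrier} a closed subset of $[0,T]\times\R$ of one of the forms
$$
\{(t,y):\ \pm y\ge b(t)\},\qquad \{(t,y):\ t_1\le t\le t_2,\ b_1(t)\le y\le b_2(t)\}.
$$
Here $b:[0,T]\to[-\infty,\infty]$ is any lower semicontinuous function, and $b_1\le b_2$ are real continuous functions. Let $\M_k$ consist of the stopping times
$$
T\wedge\inf\{t:\ (t,X_t)\in\Gamma_1\cup\dots\cup\Gamma_k\},
$$
where $\Gamma_1,\dots,\Gamma_k$ are barriers, and let $V_T^k$ be the value over $\M_k$. The class $\M_1$ contains the time-dependent thresholds, and
$$
V_T\le V^1_T\le V^2_T\le\dots\le U_T .
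$$

The letters $c$ and $C$ denote positive constants which depend only on $K$ and $\rho$, unless otherwise stated, and may change from line to line.\\

{\bf 2. Background.} \quad Let $\psi$ be the increasing positive solution of $\LL\psi=\rho\psi$ with $\psi(0)=1$, and let $h=g/\psi$. In problem (\ref{perp}) the threshold $p\ge x$ earns $h(p)\psi(x)$. Arkin and Slastnikov \cite[Theorems 2 and 3]{AS13} proved the following. Suppose that $g$ is twice continuously differentiable on $]p^*,\infty[$, that $g'(p^*{+}0)$ exists, and that
\begin{equation}\label{crit}
h(p)<h(p^*)\ \mbox{ for }p<p^*,\qquad h'(p^*{+}0)\le0,\qquad \LL g\le\rho g\ \mbox{ on }]p^*,\infty[ .
\end{equation}
Then $\tau_{p^*}$ is optimal in (\ref{perp}) for every $x$, and the continuation set is $]-\infty,p^*[$. They also proved converse statements, and gave a second-order test for discarding superfluous solutions of the free-boundary problem. Related criteria are in \cite{V,CM,AS15}, and the general perpetual problem is solved in \cite{DK,LZ}.

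Thresholds need not be optimal in (\ref{perp}), even for a convex payoff \cite{GS}. However, they never lose more than a factor $2$ there. Indeed, $g\le g(0)+\psi\sup_{p\ge0}h(p)$, so the perpetual value at $0$ is at most $2\sup_{p\ge0}h(p)$.

When a problem has no explicit solution, it is proposed in \cite{AS15} to optimize over a simple class of stopping times. For American calls and puts of finite maturity, constant thresholds give well-known approximations \cite{BjS,BD}. For general payoffs the finite-horizon stopping set is described by De Angelis \cite{DeA}. It may contain ``spikes'' $[s,T]\times\{q\}$, and we use sets of this shape below. These results do not say how much a simple strategy can lose in the worst case. For independent nonnegative observations one threshold always secures half of the value \cite{SC} (see \cite{GMZ} for sharp results on single thresholds). We know of no earlier result on the growth of the worst-case ratios $U_T/V_T$ and $U_T/V^k_T$.

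Denote by $N(g)\le\infty$ the number of local maximum points of $h$, that is, of locally optimal thresholds in the perpetual problem. We prove that for every process (\ref{sde}), all $T>0$ and all integers $k,n\ge1$,
\begin{equation}\label{main}
c\,\Big(1+\min\Big\{\frac nk,\Big(\frac Tk\Big)^{1/3}\Big\}\Big)\le
\sup_{g:\ N(g)\le n}\frac{U_T}{V^k_T}\le
C\Big(1+\min\Big\{\frac nk,\Big(\frac Tk\Big)^{1/3}\Big\}\Big),
\end{equation}
where the supremum is over bounded nonzero payoffs. The lower bound is attained on smooth payoffs satisfying (\ref{crit}). Hence the criterion of \cite{AS13} does not extend to finite horizons, even if thresholds may move and optimality is required only up to a constant factor. In order of magnitude, it gives no better guarantee than monotonicity of the payoff alone.

Section 3 collects estimates for threshold stopping times. In Section 4 we prove the lower and upper bounds. In Section 5 we deduce (\ref{main}), interpret it in terms of the free-boundary problem, and give an example with a convex payoff in the Black--Scholes model. The proofs borrow three tools: the change of measure of Beibel and Lerche \cite{BL}, mixtures of martingales as in Robbins and Siegmund \cite{RS}, and Yamazato's factorization of hitting times \cite{Y}.\\

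{\bf 3. Distribution of threshold stopping times.} \quad For $r\in[\rho,\rho+2]$ let $\psi_r$ be the increasing positive solution of $\LL\psi_r=r\psi_r$ with $\psi_r(0)=1$. Recall that $\E^xe^{-r\tau_p}=\psi_r(x)/\psi_r(p)$ for $x\le p$ (see \cite[Chapter 2]{BorSal}). In particular, $\psi_r/\psi$ is strictly increasing if $r>\rho$. Comparing $X_t-x$ with $W_t\pm Kt$, we obtain
\begin{equation}\label{logder}
\beta\le\psi_r'/\psi_r\le B,\qquad \beta=\sqrt{K^2+2\rho}-K,\quad B=\sqrt{K^2+2\rho+4}+K .
\end{equation}

The process $e^{-rt}\psi_r(X_t)/\psi_r(x)$ is therefore a martingale. Let $Q^x_r$ be the law on path space with this density process, and write $Q_r=Q_r^0$, $Q^x=Q^x_\rho$ and $Q=Q^0_\rho$. Under $Q_r^x$ the process $X$ solves (\ref{sde}) with drift $a+\psi_r'/\psi_r$, which is bounded by $\kappa=K+B$. For $d\ge0$ and $t>0$,
\begin{align}
&Q^x_r\{X\mbox{ ever reaches }x-d\}\le e^{-\beta d},\label{back}\\
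&Q^x_r\{X_s\le x+d\mbox{ for some }s\ge t\}\le e^{Bd-\rho t},\label{slow}\\
&Q^x_r\{\max_{s\le t}|X_s-x|\ge\kappa t+d\}\le2e^{-d^2/(2t)}.\label{fast}
\end{align}
To get the first two inequalities, evaluate the density at the first moment when the event occurs and use (\ref{logder}). The third is the usual Brownian estimate. With $A=\max\{1,(B+1)/\rho\}$, inequality (\ref{slow}) gives
\begin{equation}\label{half}
Q^x_r\{\tau_{x+d}\le A(d+1)\}\ge1/2 .
\end{equation}

Let $m_r(p)$ and $v_r(p)$ be the mean and variance of $\tau_p$ under $Q_r$, for $p\ge 0$. Since
\begin{equation}\label{tilt}
Q_r\{\tau_p\in dt\}=\psi_r(p)e^{-rt}\,\PP\{\tau_p\in dt\},
\end{equation}
we have $\partial_r^2\log\psi_r(p)=\partial_rm_r(p)=-v_r(p)$.
\medskip

{\sc Lemma 1.} {\it Let $p\ge1$ and $r\in[\rho,\rho+2]$. Then:

\emph{i)} $cp\le v_r(p)\le Cp$, and $c(p-q)\le m_r(p)-m_r(q)\le C(p-q)$ for $0\le q\le p-1$;

\emph{ii)} under $Q_r$ the distribution function of $(\tau_p-m_r(p))/\sqrt{v_r(p)}$ differs from the standard normal one by at most $Cp^{-1/2}$;

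\emph{iii)} $Q_r\{\tau_p\le m_r(p)-s\}\le e^{-cs^2/p}$ for $s\ge0$;

\emph{iv)} $\displaystyle\int_\rho^{\rho+2}Q_r\{t\le\tau_p\le t+1\}\,dr\le C/p$ for all $t$.}
\medskip

{\it Proof.} \ Cut $[0,p]$, or $[q,p]$, into intervals with lengths between $1$ and $2$. The successive passage times $\xi_i$ are independent. By (\ref{slow}) their third moments are at most $C$. Moreover,
$$
Q_r\{\xi_i\le1\}\ge\PP\{W_1\ge\kappa+2\},\qquad
Q_r\{\xi_i\ge2\}\ge\PP\{\max_{s\le2}(W_s+\kappa s)<1\},
$$
so their means and variances are at least $c$. This proves i), and ii) is the Berry--Esseen inequality. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives $\E_{Q_r}e^{-z(\tau_p-m_r(p))}\le e^{Cpz^2}$ for $z\ge0$, and iii) follows by Markov's inequality.

In iv) we may assume that $p$ is large and that the integrand $f(r)$ is not identically zero. By (\ref{tilt}), $(\log f)''(r)$ equals $-v_r(p)$ plus the variance of a law on $[t,t+1]$. Hence $(\log f)''\le-cp$. If $r^*$ maximizes $f$ on $[\rho,\rho+2]$, then $f(r)\le f(r^*)e^{-cp(r-r^*)^2/2}$. By i) and ii), $f(r^*)\le Cp^{-1/2}$. Integration gives iv). \quad $\Box$
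\medskip

Put $G_p(t)=Q\{\tau_p\le t\}$.
\medskip

{\sc Lemma 2.} {\it For $p>0$ the function $G_p$ is log-concave. It is also unimodal, that is, convex to the left of some point and concave to the right of it.}
\medskip

{\it Proof.} \ Yamazato's theorem \cite[Theorem 1]{Y} (see also \cite{JS}) states that the hitting time of a point by a regular one-dimensional diffusion, conditioned to be finite, has law $\mu_1*\mu_2$. Here $\mu_1$ is the law of a (possibly empty or infinite) sum of independent exponential variables, and $\mu_2$ is a mixture of exponential laws. Apply this to $X$ under $Q$, where $\tau_p<\infty$ a.s.

The law $\mu_1$ is log-concave. The distribution function of $\mu_2$ is concave on $[0,\infty[$, hence log-concave and unimodal. Convolution with a log-concave law preserves log-concavity \cite{P} and unimodality \cite{I}. \quad $\Box$
\medskip

The unimodality of passage times is due to R\"osler \cite{R}.\\

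{\bf 4. Loss of threshold strategies under a deadline.} \quad The first theorem gives the examples.
\medskip

{\sc Theorem 1.} {\it For every process (\ref{sde}), every $T>0$ and every integer $n\ge1$ there is a bounded positive payoff $g\in C^2(\R)$ such that:

\emph{i)} $h$ has exactly $2n-1$ stationary points, $h''\ne0$ at each of them, and $N(g)=n$;

\emph{ii)} conditions (\ref{crit}) hold at the largest stationary point $p^*$;

\emph{iii)} for all $k\ge1$,
$$
V^k_T\le C\Big(\frac kn+\sqrt{\frac nT}\,\Big)U_T .
$$}

In particular, for $T\ge1$ and $n=\lceil T^{1/3}\rceil$, no time-dependent threshold earns more than $CT^{-1/3}U_T$. The second theorem shows that these examples are the worst possible up to a constant factor.
\medskip

{\sc Theorem 2.} {\it For every process (\ref{sde}), every payoff $g$, every $T>0$ and every $k\ge1$,
\begin{align*}
U_T&\le C\big(1+\min\{N(g),\,T^{1/3}\}\big)\,V_T,\\
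U_T&\le C\big(1+\min\{N(g)/k,\,(T/k)^{1/3}\}\big)\,V^k_T .
\end{align*}}

The payoff in Theorem 1 will be a staircase with $n$ steps at mutual distance $\ell$. Its heights are chosen so that one should stop just at the top of a step, and only when the remaining time is of order $\ell$. A barrier can guard only a bounded number of steps at a time. If it moves across many steps, it also stops the paths lying between them.

Put $\ell=\lceil\sqrt{T/n}\,\rceil$ and
$$
H(y)=\ell\int_{\rho+1/\ell}^{\rho+2/\ell}e^{-(r-\rho)T}\psi_r(y)\,dr,\qquad
\bar Q=\ell\int_{\rho+1/\ell}^{\rho+2/\ell}Q_r\,dr .
$$
Then $\bar Q$ is a probability measure, $\beta\le H'/H\le B$, and $H/\psi$ is strictly increasing. If $g=wH$ and $\tau\le T$, a change of measure gives
$$
\E\, g(X_\tau)e^{-\rho\tau}=\ell\int_{\rho+1/\ell}^{\rho+2/\ell}\E_{Q_r}\big[e^{-(r-\rho)(T-\tau)}w(X_\tau)\big]\,dr .
$$
Consequently,
\begin{equation}\label{mix}
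\E_{\bar Q}\,e^{-2(T-\tau)/\ell}w(X_\tau)\le\E\, g(X_\tau)e^{-\rho\tau}\le\E_{\bar Q}\,e^{-(T-\tau)/\ell}w(X_\tau).
\end{equation}

{\sc Lemma 3.} {\it There is a constant $C_0\ge1$, depending only on $K$ and $\rho$, such that for $T\ge C_0n$ one can choose levels $p_i=p_0+i\ell$, $1\le i\le n$, with the following property. Let $d(y)=\min_{1\le i\le n}|y-p_i|$, and let $g=wH$ be a payoff such that, for some $M,\gamma>0$,
\begin{equation}\label{comb}
w(p_i)\ge1\quad(1\le i\le n),\qquad w(y)\le Me^{-\gamma d(y)}\quad(y\in\R).
\end{equation}
Then $U_T\ge c$ and $V_T^k\le C'(k/n+\sqrt{n/T})$ for all $k$, where $C'$ depends only on $K,\rho,M,\gamma$.}
\medskip

{\it Proof.} \ Note that $\sqrt{T/n}\le\ell\le2\sqrt{T/n}$. In this proof $r\in[\rho+1/\ell,\rho+2/\ell]$.
\smallskip

\emph{Step 1: choice of the levels.} Let $T'=T-A(\ell+1)$. If $C_0$ is large, then $T'\ge T/2$. By Lemma 1 i) there is an integer $y$ with $|m_\rho(y)-T'|\le C$, and $cT\le y\le CT$. Since $\partial_rm_r=-v_r$,
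$$
|m_r(y)-T'|\le C+CT/\ell\le C\sqrt{nT}.
$$
Put $D=C_1\sqrt{nT}$. Choose first the constant $C_1$ large, and then $C_0$ so large that $D\le y/4$. Lemma 1 i) and Chebyshev's inequality give
$$
Q_r\{\tau_{y-D}\le T'<\tau_{y+D}\}\ge3/4 .
$$
By (\ref{back}), the probability of falling to $y-2D$ after $\tau_{y-D}$ is at most $e^{-\beta D}\le1/4$. Hence $\bar Q\{y-2D\le X_{T'}\le y+D\}\ge1/2$.

As $n\ell\ge\sqrt{nT}$, the interval $[y-2D,y+D]$ is covered by $\lceil3C_1\rceil$ consecutive intervals of length $n\ell$. So there is $p_0\ge y/2\ge cT$ such that
$$
\bar Q\{p_0\le X_{T'}\le p_0+n\ell\}\ge c .
$$
We may assume that $C_0$ is large enough to ensure $p_0\ge1$.

Stop at the first visit to $\{p_1,\dots,p_n\}$ during $[T',T]$, or at $T$ if there is none. Under each $Q_r$, given $X_{T'}\in[p_0,p_n]$, such a visit has probability at least $1/2$ by (\ref{half}). Now (\ref{mix}) and (\ref{comb}) give $U_T\ge\frac12ce^{-4A}$.
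\smallskip

\emph{Step 2: one level and one unit of time.} Let $J\subset[t,t+1]$ be a time interval, and let $z\ge p_0$. If $X$ visits $[z,z+1]$ during $J$, then $\tau_z\in[t-j,t-j+1]$ for some integer $j\ge0$, and the visit occurs at least $j-1$ time units after $\tau_z$. By the strong Markov property under each $Q_r$, (\ref{slow}) and Lemma 1 iv),
$$
\bar Q\{X\mbox{ visits }[z,z+1]\mbox{ during }J\}\le\sum_{j\ge0}e^{B-\rho(j-1)}\,\frac{C\ell}{z}\le\frac{C\ell}T .
$$
Cut $[p_i-\ell,p_i+\ell]$ into unit intervals and use (\ref{comb}). For every $\tau\le T$ and $1\le i\le n$ we get
\begin{equation}\label{cell}
\E_{\bar Q}\big[w(X_\tau);\ \tau\in J,\ d(X_\tau)=|X_\tau-p_i|\le\ell\big]\le C'\ell/T .
\end{equation}

\emph{Step 3: counting.} For a barrier $\Gamma$ and a closed time interval $J$, define the \emph{shadow}
$$
\Gamma(J)=\{y:\ (t,y)\in\Gamma\mbox{ for some }t\in J\}.
$$
It is an interval, possibly empty. Moreover, \emph{a continuous path which stays in $\Gamma(J)$ throughout $J$ meets $\Gamma$ during $J$.} For a barrier of the first form, consider a moment when $b$ attains its minimum on $J$. For the second form, a path avoiding $\Gamma$ stays either below $b_1$ or above $b_2$ on $J\cap[t_1,t_2]$. It is then outside the shadow when $b_1$ is minimal or when $b_2$ is maximal, respectively.

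Let $\tau\in\M_k$. Add $\{T\}\times\R$, which is a barrier of the first form, to its $k$ barriers. Then $\tau$ is the first time at which one of these $k+1$ barriers is met.

Fix a nonempty block $\Delta_s=[T-(s+1)\ell,\,T-s\ell]\cap[0,T]$, where $s=0,1,\dots$. Divide it into at most $\ell$ closed intervals $J_1,J_2,\dots$ of length at most $1$, numbered chronologically. Let
$$
I_i=[p_i-(2\kappa+3)\ell,\ p_i+(2\kappa+3)\ell].
$$
Call a pair $(i,j)$ \emph{active} if at least one of the following holds:

(a) some shadow $\Gamma(J_j)$ meets $I_i$ but does not contain it;

(b) $j$ is the first index for which some shadow $\Gamma(J_j)$ contains $I_i$.

In case (a) an endpoint of the shadow lies in $I_i$. Each point belongs to at most $4\kappa+7$ of the intervals $I_i$, so there are at most $Ck\ell$ such pairs. There are at most $n$ pairs of type (b).

Let $\Omega_s$ be the event that during $\Delta_s$ the process stays within $(\kappa+1)\ell$ of its position at the beginning of the block. By (\ref{fast}), $\bar Q(\Omega_s)\ge1-2e^{-\ell/2}$. Suppose that $\Omega_s$ occurs, $\tau\in\Delta_s$ and $|X_\tau-p_i|\le\ell$. Let $j$ be the first index with $\tau\in J_j$. We claim that $(i,j)$ is active.

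Indeed, the path stays in $I_i$ during the whole block. If a shadow $\Gamma(J_{j'})$ with $j'<j$ contained $I_i$, the path would meet $\Gamma$ during $J_{j'}$, contrary to the choice of $j$. On the other hand, some shadow $\Gamma(J_j)$ contains the point $X_\tau\in I_i$. So (a) or (b) holds.

Sum (\ref{cell}) over the active pairs, and add the contributions of the event $\{d(X_\tau)>\ell\}$ and of the complement of $\Omega_s$. This gives
$$
\E_{\bar Q}[w(X_\tau);\,\tau\in\Delta_s]\le C'\Big(\frac{(n+k\ell)\ell}T+e^{-\gamma\ell}+e^{-\ell/2}\Big)\le C'\Big(\sqrt{\frac nT}+\frac kn\Big).
$$
For $\tau\in\Delta_s$ the weight $e^{-(T-\tau)/\ell}$ in (\ref{mix}) is at most $e^{-s}$. Summation over $s$ completes the proof. \quad $\Box$
\medskip

{\it Proof of Theorem 1.} \ If $T\ge C_0n$, take the levels from Lemma 3. Otherwise iii) is trivial, and we take $p_i=i\ell$. Put $u_i=\log\psi(p_i)$, so that $u_i-u_{i-1}\ge\beta$. Choose $\eta\in\,]0,\beta[$ so small that
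\begin{equation}\label{eta}
e^\eta H(p_i)/\psi(p_i)<H(p_n)/\psi(p_n)\quad\mbox{for }1\le i<n .
\end{equation}

We set $g=\exp f(\log\psi)$, where $f$ is smooth, $f(u_1)=\log H(p_1)$, and $f'\ge0$ is chosen as follows.

\begin{itemize}
\item On $]-\infty,u_1-\eta]$ it equals $(B+1)/\beta>1$. On $[u_1-\eta,u_1]$ it decreases to $0$, with $f''<0$ in the interior.
\item On $[u_i-\eta,u_i]$, $2\le i\le n$, it is a bump with integral $\log(H(p_i)/H(p_{i-1}))$. In the interior $f''$ vanishes only at the top of the bump.
\item Elsewhere it vanishes.
\end{itemize}

Then $g$ is a bounded positive payoff of class $C^2$, and $g(p_i)=H(p_i)$.

i) Since $H/\psi$ increases, the integral of the $i$th bump exceeds $u_i-u_{i-1}>\eta$. Its top is therefore higher than $1$. Thus $f'=1$ at exactly $2n-1$ points, with $f''<0$ at $n$ of them and $f''>0$ at the others. It remains to note that
$$
(\log h)'=\big(f'(\log\psi)-1\big)\,\psi'/\psi .
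$$

ii) At the $i$th local maximum of $h$ we have $\log\psi\in\,]u_i-\eta,u_i[$. So the value of $h$ there lies between $h(p_i)$ and $e^\eta h(p_i)$. By (\ref{eta}) and $h(-\infty)=0$, the last local maximum $p^*$ is the strict global maximum. A direct computation gives
$$
\LL g-\rho g=g\,\Big[\rho(f'-1)+\tfrac12(\psi'/\psi)^2\big(f''+(f')^2-f'\big)\Big],
$$
with the derivatives of $f$ evaluated at $\log\psi$. To the right of $p^*$ we have $0\le f'\le1$ and $f''\le0$, so this expression is nonpositive. Hence (\ref{crit}) holds.

iii) By (\ref{logder}), the condition $\log\psi(y)\in[u_i-\eta,u_i]$ implies $y\in[p_i-1,p_i]$. On each interval $[p_i-1,p_i]$ the function $w=g/H$ is at most $e^B$. On $[p_i,p_{i+1}-1]$, and on $[p_n,\infty[$ when $i=n$, the payoff is constant, so $w(y)\le e^{-\beta(y-p_i)}$. On $]-\infty,p_1-1]$ we have $w'/w\ge1$. Thus (\ref{comb}) holds with $M=e^{B+1}$ and $\gamma=\min\{\beta,1\}$, and Lemma 3 applies. \quad $\Box$
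\medskip

We turn to the upper bound. Put $\bar X_t=\max_{s\le t}X_s$ and $F(p)=G_p(T)=Q\{\bar X_T\ge p\}$. Using the threshold $p$ together with (\ref{tilt}), or letting the threshold tend to infinity, we get
\begin{equation}\label{easy}
V_T\ge h(p)F(p)\quad(p\ge0),\qquad V_T\ge e^{-\rho T}\E\, g(X_T)=\E_Q\,h(X_T).
\end{equation}
For a compact set $Z\subset[0,\infty[$ define
$$
\Pi(Z)=\E_Q\sup\{h(q):\ q\in Z,\ q\le\bar X_T\},\qquad\sup\emptyset=0 .
$$

In Lemmas 4 and 5 we assume that $T\ge T_0$, where $T_0\ge2A$ is a sufficiently large constant. Put
$$
\lambda(p)=\log G_p(T)-\log G_p(T-1),\qquad p\ge0 .
$$
Then $\lambda(0)=0$, and log-concavity gives
\begin{equation}\label{lc}
G_p(s-1)\le e^{-\lambda(p)}G_p(s)\quad(s\le T),\qquad G_p(T+u)\le e^{\lambda(p)u}F(p)\quad(u\ge0).
\end{equation}
A level with large $\lambda(p)$ tends to be reached, if at all, just before the deadline. Such levels can be handled by stopping at $T$.
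\medskip

{\sc Lemma 4.} {\it Let $0<\e\le1$. Then:

\emph{i)} the set $\{p\ge0:\lambda(p)\le\e\}$ is a compact interval $[0,y_\e]$, and $-\log F(y_\e)\le C(1+\e^2T)$;

\emph{ii)} $U_T\le C\e^{-1}V_T+\Pi([0,y_\e])$.}
\medskip

{\it Proof.} \ i) For $q>p$ the variable $\xi=\tau_q-\tau_p$ is independent of $\tau_p$ under $Q$. Put $s=T-\xi$ in (\ref{lc}) and take expectations to get $\lambda(q)\ge\lambda(p)$. Also $\lambda$ is left-continuous, because $G_p(t)=Q\{\bar X_t\ge p\}$. So the set is a closed interval containing $0$.

Let $\lambda(p)\le\e$ and $z=-\log F(p)$. If $p\le1$, then $z\le\log2$ by (\ref{half}). Suppose that $p\ge1$. By (\ref{half}) and (\ref{lc}),
$$
1/2\le G_p(T+2Ap)\le e^{2Ap-z},
$$
so $z\le3Ap$. If $p\ge2\kappa T$, then (\ref{fast}) gives $z\ge p^2/(8T)-1$. Hence $p\le CT$ in every case.

Lemma 1 iii) now gives $m_\rho(p)\le T+C\sqrt{zT}$. By Chebyshev's inequality, $G_p(T+u)\ge1/2$ for $u=C\sqrt T(\sqrt z+1)$. Applying (\ref{lc}) again, we get $z\le1+C\e\sqrt T(\sqrt z+1)$. Therefore $z\le C(1+\e^2T)$.

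ii) Write $y=y_\e$, and let $\chi\{\cdot\}$ denote an indicator. For all $x$,
$$
g(x)\le g(0)+g(x\wedge y)\chi\{x\ge0\}+\int_{]y,\infty[}\chi\{x\ge p\}\,dg(p).
$$
Put $x=X_\tau$, where $\tau\le T$, and take discounted expectations. The first term contributes at most $g(0)\le V_T$. After the change of measure, the second contributes at most
$$
\E_Q[h(X_\tau\wedge y);X_\tau\ge0]\le\Pi([0,y]).
$$
For $p>y$ we have $\lambda(p)>\e$, so by (\ref{tilt})
\begin{align*}
\E[e^{-\rho\tau};X_\tau\ge p]&\le\frac{G_p(T)}{\psi(p)}\le\frac{G_p(T)-G_p(T-1)}{(1-e^{-\e})\psi(p)}\\
&\le\frac2\e\,e^{-\rho(T-1)}\,\PP\{T-1<\tau_p\le T\}\le\frac C\e\,e^{-\rho T}\,\PP\{X_T\ge p\}.
\end{align*}
The last step uses the strong Markov property and the bound
\begin{equation}\label{stay}
\PP^p\{X_u\ge p\}\ge\PP\{W_1\ge K\sqrt u\}.
\end{equation}
Integrating with respect to $dg(p)$ and using (\ref{easy}), we see that the third term contributes at most $C\e^{-1}V_T$. \quad $\Box$
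\medskip

The next lemma shows that $k$ barriers can collect a fixed part of the sum of the gains of $k$ well-separated thresholds.
\medskip

{\sc Lemma 5.} {\it There is $\delta\in\,]0,0.01]$, depending only on $K$ and $\rho$, with the following property. Let $0<q_1<\dots<q_k$ satisfy $\lambda(q_k)\le1$, $F(q_1)\le\delta$, and $F(q_{i+1})\le\delta F(q_i)$ for $i<k$. Then
$$
V^k_T\ge c\sum_{i=1}^kh(q_i)F(q_i).
$$}

{\it Proof.} \ We first show that $G_q$ is convex on $]-\infty,T]$ whenever $F(q)\le0.01$. By (\ref{half}), $A(q+1)>T\ge T_0$. So, for large $T_0$, the error in Lemma 1 ii) is less than $0.01$. With $m=m_\rho(q)$ and $s=\sqrt{v_\rho(q)}$ we obtain
$$
G_q(m-2s)>0.01,\qquad G_q(m-s)<0.17,\qquad G_q(m)>0.49 .
$$
Thus $T<m-2s$, and $G_q$ is not concave on $[m-2s,m]$. By Lemma 2 it is convex up to $m-2s$, as required.

Next let $i<j$ and $d=q_j-q_i$. By (\ref{half}),
\begin{equation}\label{shift}
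G_{q_i}(t)\le2\,G_{q_j}\big(t+A(d+1)\big)\quad\mbox{for all }t .
\end{equation}
Take $t=T$ and use (\ref{lc}) with $\lambda(q_j)\le1$. This gives
\begin{equation}\label{ratio}
F(q_i)\le2e^{A(d+1)}F(q_j).
\end{equation}
Hence all gaps $d_i=q_{i+1}-q_i$ are at least $D=A^{-1}\log(1/(2\delta))-1$. We take $\delta$ so small that $D\ge1$.

Let $\theta=\min\{1/(2\kappa),1/(8A+8)\}$. Put $s_i=\max\{0,T-\theta d_i\}$ for $i<k$, and $s_k=0$. Let $\tau\in\M_k$ be defined by the barriers $[s_i,T]\times\{q_i\}$. For $j<k$, inequality (\ref{shift}) gives
$$
G_{q_j}(T-2Ad_j)\le2F(q_{j+1})\le F(q_j)/2 .
$$
By convexity of $G_{q_j}$, the event $E_j=\{s_j\le\tau_{q_j}\le T\}$ therefore satisfies
$$
Q(E_j)\ge\frac{\theta}{4A}F(q_j).
$$
This inequality is trivial for $j=k$.

Suppose that $E_j$ occurs but $X_\tau\ne q_j$. Then $\tau<\tau_{q_j}$, and $X_\tau=q_i$ with $\tau\ge s_i$ for some $i<j$. After $\tau$ the process covers the distance $d=q_j-q_i$ in time at most $\theta d_i\le\theta d$. By the strong Markov property, (\ref{fast}) and (\ref{ratio}), the $Q$-probability of this, for a given $i$, is at most
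$$
F(q_i)\cdot2e^{-d/(8\theta)}\le4e^{A-d}F(q_j)\le4e^{A-(j-i)D}F(q_j).
$$
For small $\delta$ the sum of these bounds over $i<j$ is at most $\frac\theta{8A}F(q_j)$. Therefore $Q\{X_\tau=q_j\}\ge\frac\theta{8A}F(q_j)$. Since $\E\, g(X_\tau)e^{-\rho\tau}=\E_Q\,h(X_\tau)$ and $h\ge0$, the lemma follows. \quad $\Box$
\medskip

{\it Proof of Theorem 2.} \ If $T\le T_0$, then (\ref{stay}) gives $\PP\{X_T\ge p\}\ge c\,\PP\{\bar X_T\ge p\}$ for all $p$. Hence $U_T\le\E\, g(\bar X_T)\le CV_T$ by (\ref{easy}). From now on let $T\ge T_0$.

Let $Z\subset[0,y_1]$ be compact. Divide it into the groups
$$
Z_j=\{q\in Z:\ \delta^{j+1}<F(q)\le\delta^j\},\qquad j\ge0,
$$
and let $\nu(Z)$ be the number of nonempty groups. In each of them choose $q_j$ with $h(q_j)\ge\frac12\sup_{Z_j}h$. The $Q$-probability that $\bar X_T\ge q$ for some $q\in Z_j$ is at most $\delta^j$. Hence
$$
\Pi(Z)\le\frac2\delta\sum_jh(q_j)F(q_j).
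$$
By (\ref{easy}), every term of the sum is at most $V_T$. Alternatively, separate the indices $j\ge1$ of nonempty groups into even and odd ones, and split each class into batches of at most $k$ indices. At most $\nu(Z)/k+2$ batches are needed, and Lemma 5 applies to each of them. Thus
\begin{equation}\label{Pi}
\Pi(Z)\le C\nu(Z)\,V_T,\qquad\Pi(Z)\le C\big(1+\nu(Z)/k\big)V^k_T .
\end{equation}

\emph{Bounds in terms of $T$.} By Lemma 4 i), $\nu([0,y_\e])\le C(1+\e^2T)$. Lemma 4 ii) and (\ref{Pi}) give
$$
U_T\le C(\e^{-1}+\e^2T)\,V_T,\qquad U_T\le C(\e^{-1}+\e^2T/k)\,V^k_T .
$$
Take $\e=T^{-1/3}$ in the first inequality and $\e=\min\{1,(k/T)^{1/3}\}$ in the second.
\smallskip

\emph{Bounds in terms of $N(g)$.} Let $N(g)<\infty$ and $\e=1$. Let $Z$ consist of $0$, $y_1$ and the local maximum points of $h$ between them, so that $\nu(Z)\le N(g)+2$. Define
$$
\phi(x)=\max_{[0,\,x\wedge y_1]}h\quad(x\ge0),\qquad\phi(x)=0\quad(x<0).
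$$
The function $\phi$ is nondecreasing. Since a maximum is attained at an endpoint or at a local maximum point,
$$
\phi(x)\le h(x)+\sup\{h(q):\ q\in Z,\ q\le x\}.
$$

We have $Q^p\{X_u\ge p\}\ge c$ for all $u\ge0$. For $u\le1$ this follows from the bound on the drift, and for $u\ge1$ from (\ref{slow}) with $d=0$. Hence $Q\{X_T\ge p\}\ge c\,Q\{\bar X_T\ge p\}$ for $p\ge0$. Together with (\ref{easy}) this gives
$$
\Pi([0,y_1])=\E_Q\,\phi(\bar X_T)\le C\,\E_Q\,\phi(X_T)\le C\big(V_T+\Pi(Z)\big).
$$
By Lemma 4 ii) and (\ref{Pi}), we get $U_T\le C(1+N(g))V_T$ and $U_T\le C(1+N(g)/k)V_T^k$. \quad $\Box$\\

{\bf 5. Free-boundary problem and the number of barriers.} \quad The two theorems determine the worst-case loss up to constants.
\medskip

{\bf Corollary.} {\it Inequalities (\ref{main}) hold. They remain true if the supremum is restricted to bounded positive payoffs of class $C^2$ satisfying (\ref{crit}).}
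\medskip

{\it Proof.} \ The upper bound is Theorem 2. Since $U_T\ge V^k_T$, we may assume $T\ge k$ in the lower bound. Apply Theorem 1 with $n'=\min\{n,\lceil(k^2T)^{1/3}\rceil\}$ in place of $n$. Then $(n')^3\le8k^2T$, so $\sqrt{n'/T}\le\sqrt8\,k/n'$. Hence
$$
U_T/V^k_T\ge cn'/k\ge c\min\{n/k,(T/k)^{1/3}\}.\quad\Box
$$

For $g\in C^2$, the stationary free-boundary problem asks for a point $p$ and a function $u$, vanishing at $-\infty$, such that
\begin{equation}\label{FB}
\LL u=\rho u\ \mbox{ on }]-\infty,p[,\qquad u(p)=g(p),\qquad u'(p{-}0)=g'(p).
\end{equation}
As shown in \cite[Section 5]{AS13}, its solutions are $u=h(p)\psi$ with $h'(p)=0$, and
$$
u''(p{-}0)-g''(p)=-\psi(p)h''(p).
$$
So every point counted by $N(g)$ solves (\ref{FB}) and passes the second-order test $u''(p{-}0)\ge g''(p)$ of that paper. For the payoff of Theorem 1, exactly $n$ solutions pass the test, and all but the last are discarded in the perpetual problem. Under a deadline, the number of such solutions governs the worst-case loss:

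\begin{itemize}
\item If at most $n$ solutions pass the test, where $n\ge1$, then constant thresholds secure the fraction $c/n$ of the value on every horizon. In particular, uniqueness in (\ref{FB}) guarantees a fraction independent of $T$, whereas the optimality conditions (\ref{crit}) do not.
\item For all such payoffs, any number $k\ge\min\{n,T\}$ of barriers secures the fraction $c$. Conversely, securing a fraction $\e\in\,]0,1]$ for all of them requires $k\ge c\min\{\e n,\e^3T\}$.
\end{itemize}

The loss of order $T^{1/3}$ occurs also for convex payoffs in the standard financial model.
\medskip

{\bf Example} (a portfolio of calls which must be exercised together).

Let $dS_t=S_t(\alpha\,dt+\sigma\,dW_t)$ with $S_0=1$, $\sigma>0$ and $\rho>\max\{0,\alpha\}$. Constants may now depend on $\alpha,\sigma,\rho$. The process $X=\sigma^{-1}\log S$ has the form (\ref{sde}). Writing $S=e^{\sigma y}$, we have $\psi(y)=S^\mu$, where $\mu>1$ solves $\frac12\sigma^2\mu(\mu-1)+\alpha\mu=\rho$.

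For large $T$ take $n=\lceil T^{1/3}\rceil$ and the levels $p_i$ of Lemma 3. Consider the calls
$$
g_i(y)=H(p_i)\,(S/s_i-1)_+\qquad\mbox{with strikes}\quad s_i=\tfrac12e^{\sigma p_i}.
$$
Put $\gamma=(\mu-1)\sigma$. Since $\mu\sigma\le H'/H\le B$, and $g_i$ vanishes for $y\le p_i-\sigma^{-1}\log2$,
$$
\frac{g_i(y)}{H(y)}\le Ce^{-\gamma|y-p_i|},\qquad
\frac{g_i(y)}{\psi(y)}\le Ce^{-\gamma|y-p_i|}\,\frac{H(p_n)}{\psi(p_n)} .
$$
The levels are at least $1$ apart, so $\sum_{i<n}g_i/\psi\le C_2H(p_n)/\psi(p_n)$ with $C_2$ independent of $T$. Set
$$
g=g_1+\dots+g_{n-1}+(C_2+1)g_n .
$$
This payoff is nondecreasing and convex in $S$. It satisfies (\ref{comb}) with $M$ independent of $T$. Lemma 3 therefore gives
$$
V^1_T\le CT^{-1/3}\,U_T .
$$

Nevertheless, the perpetual problem has a threshold solution. By the choice of $C_2$, the value $h(p_n)$ exceeds all values of $h$ on $\{S\le s_n\}$. On $\{S\ge s_n\}$ we have $g=\omega(S-s)$ for some $\omega,s>0$. The function $(S-s)S^{-\mu}$ increases up to $S^*=\mu s/(\mu-1)$ and decreases afterwards. Hence $S^*>s_n$, and $h$ has its strict global maximum at $S^*$. Finally,
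$$
\LL g-\rho g=\omega\big(\rho s-(\rho-\alpha)S\big)\le0\quad\mbox{for }S\ge S^*,
$$
because $\rho\ge\alpha\mu$. So (\ref{crit}) holds. The perpetual option is optimally exercised at the single level $S^*$, while with maturity $T$ every time-dependent threshold earns at most the fraction $CT^{-1/3}$ of its value.
\medskip

{\bf Remark.} The examples concern relative values, and their steps or strikes lie at distance of order $T$ from the starting point in the scale of $X$. Their dependence on $T$ cannot be avoided. For a fixed payoff satisfying (\ref{crit}) and a fixed starting point, the gain of $\tau_{p^*}\wedge T$ tends to the perpetual value, so $U_T/V_T\to1$ as $T\to\infty$. We have not determined the best constants in (\ref{main}).

\end{document}
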